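# Learning from Cross-Task Agreement in Polynomial Time When the Task Structure Is Known

Claude

*Autonomous unpublished manuscript*

## Abstract

In multi-task weak supervision, noisy sources label logically related tasks, and their reliability must be inferred without ground truth. We ask whether this is possible in time polynomial in the number of sources and the number of feasible label vectors, even when the votes have no pairwise or three-way correlations. We assume that the feasible vectors are listed, that the class balance is unknown, and that the sources form conditionally independent clusters of bounded size and alphabet, each depending only on the tasks it covers.

We prove two polynomial-time guarantees. First, for every task structure and for arbitrary confusion matrices that beat chance by a constant margin, the distribution of votes can be learned in total variation, as a mixture of product distributions. Second, suppose instead that errors are symmetric, independent of the label and bounded away from pure noise, and that any two feasible vectors are distinguished by three clusters. Then all source accuracies and the class balance can be recovered. Both results rest on a search in which the task structure reduces the necessary guessing to logarithmically many bits. We also show that for unipolar sources on general task structures, recovering the accuracies is NP-hard under randomized reductions, even when they are unique.

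## 1 Introduction

Weak supervision replaces hand labels with the votes of cheap, unreliable sources. A *label model* estimates how reliable each source is and turns the votes into probabilistic training labels. Ratner et al. [1] extended this approach to sources that label different tasks. Their central observation is that logical relations between tasks let sources check one another even when they answer different questions.

Their estimator extracts this signal from the inverse covariance matrix of the votes, and its analysis covers a rank-one setting. For a general task structure, the covariance matrix may contain no signal at all. With $r$ feasible label vectors, the first informative moments can have order $\Omega(\log r)$. A search over such moments of $m$ sources takes time $m^{\Omega(\log r)}$.

We show that a known task structure removes this quasi-polynomial cost. We work throughout with bounded, conditionally independent clusters of sources whose votes depend only on the tasks they cover. The class balance is unknown and may have arbitrarily small entries.

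- **Vote distribution.** For every task structure, and arbitrary confusion matrices with a constant margin over chance, we learn the distribution of votes in time $\mathrm{poly}(m,r,1/\varepsilon)$ (Theorem 2). Class-dependent accuracies and abstention rates are allowed. The output is a mixture of polynomially many product distributions.
- **Accuracies.** Suppose errors are symmetric, label-independent and bounded away from pure noise, and any two feasible vectors differ on three clusters. Then we recover the whole label model in polynomial time (Theorem 3). One source per task can suffice.
- **Limits.** Unless NP = RP, the first algorithm cannot be required to output a label model on the given task structure (Theorem 4). The second result is false for class-conditional sources (Proposition 5).

The main new idea is in the search behind both algorithms (Theorem 1). We visit the sources in order, and either read a source's behavior from the data or guess it. A weighted-majority predictor over the feasible vectors determines how precise each step must be. We prove that some correct sequence of decisions, including the positions and all digits of the guesses, takes only $O(\log r)$ bits to describe. All such sequences can therefore be tried.

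## 2 Related Work

*Weak Supervision:* Label models go back to Dawid and Skene [2] and to data programming [3]. Moment estimators use pairs or triples of sources [1, 4], or three conditionally independent views of the class [5]. Yu, Ding and Bach [6] study labelers that vote for subsets of classes. They prove generic identifiability under a condition requiring two disjoint groups of labelers that each determine the class. Their accuracies may depend on the entire class, which we do not allow. Their likelihood method has no polynomial-time recovery guarantee.

*Mixtures and Population Recovery:* Our votes follow a mixture of $r$ product distributions. The general algorithms for such mixtures [7, 8] take time at least exponential in $r$. With binary symmetric sources, the model is that of noisy population recovery. De, Saks and Tang [9] solve this problem in polynomial time when the noise is known and the support is unknown. Lovett and Zhang [10] give a quasi-polynomial algorithm when both are unknown. Weak supervision poses the remaining case, with known feasible set and unknown noise. We know of no earlier polynomial-time algorithm for it, even for binary symmetric sources. Our Lemma 2 adapts the estimator of [9], which combines a filter of Lovett and Zhang [11] with a lemma of Moitra and Saks [12]. Our predictor is a variant of weighted majority [13].

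*Noise Estimation for Codes:* Wagner et al. [14] show that distance three identifies independent error rates from the syndromes of a linear code. Our convex step uses the orthogonality property behind their proof, due for nonlinear codes to Delsarte [15]. It also uses the Kempf–Ness idea of minimizing a norm over a group orbit [16]. The contribution of Theorem 3 is its running time on arbitrary codes.

## 3 Supervising Related Tasks with Few Sources

A developer often has many related tasks and few sources for each. Redundancy between the tasks must then replace redundancy between the sources.

**Example 1.** Sixteen equally likely classes are described by seven binary attributes, and the feasible attribute vectors form the Hamming code. Each attribute has one detector, which errs independently at an unknown rate. Any three votes are independent and uniform, whatever the accuracies are. No two disjoint groups of detectors both determine the class. Nevertheless, any two classes differ in three attributes, so Theorem 3 applies.

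In this example, parity checks reveal the accuracies. A general task structure has no parity checks, and its informative statistics depend on the unknown class balance.

## 4 Learning Multi-Task Label Models

We define the model and the search, state their guarantees, and then describe the limits. Proofs are in the appendices.

### 4.1 An Estimator Guided by the Task Structure

**Problem Setup.** The sources form $m\ge2$ clusters that are independent given the label. This is the singleton-separator setting of [1]. A cluster may be a single source, and dependence inside a cluster is unrestricted.

Write $y_j$ for the restriction of a label vector to the tasks covered by cluster $j$, and identify the label vector with $y=(y_1,\dots,y_m)$. The task structure is given as a list $\mathcal Y$ of $r\ge2$ feasible vectors. The *distance* between two vectors is the number of clusters on which they differ.

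The label $Y$ has an unknown distribution $\pi$ on $\mathcal Y$. Cluster $j$ emits a vote $\lambda_j\sim A_j(\cdot\mid Y_j)$, where the confusion matrix $A_j$ is unknown. We observe independent samples from
$$P(\lambda)=\sum_{y\in\mathcal Y}\pi(y)\prod_{j=1}^m A_j(\lambda_j\mid y_j).$$
Each of $y_j$ and $\lambda_j$ takes at most $q\ge2$ values. We treat $q$ and the parameter $\gamma\in(0,1]$ below as known constants. Implicit constants and polynomial degrees depend only on them. Time counts arithmetic operations. "With high probability" means with any prescribed inverse-polynomial failure probability.

**Sources with a Margin.** The sources have *margin* $\gamma$ if there are known tests $t_{j,a}$, with values in $[0,1]$, such that for all $a'\ne a$,
$$\mathbb E[t_{j,a}(\lambda_j)\mid Y_j=a]\ge\tfrac{1+\gamma}2,\qquad \mathbb E[t_{j,a}(\lambda_j)\mid Y_j=a']\le\tfrac{1-\gamma}2 .$$
For example, suppose that on every class, a source's probability of a correct vote exceeds its probability of a wrong vote by $\gamma$. Score a vote for $a$ as $1$, an abstention as $1/2$, and any other vote as $0$. A *unipolar* source on a binary task either fires or abstains. It has margin $\gamma$ if its two firing rates lie at least $\gamma$ above and below a known level.

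**Symmetric Sources.** The sources are *$\gamma$-symmetric* if $Y_j$ and $\lambda_j$ lie in a known finite abelian group $\Gamma_j$ of order at most $q$, and $\lambda_j=Y_j+\xi_j$. The errors $\xi_j$ are independent of $Y$ and of each other, and their laws $\nu_j$ belong to
$$\mathcal N_j=\Big\{\text{distributions }\nu:\ \nu(g)=\nu(-g),\ \ \hat\nu(\chi):=\sum_g\nu(g)\chi(g)\ge\gamma\ \text{ for all characters }\chi\Big\}.$$
This covers a $k$-ary source with uniform mistakes and accuracy at least $\gamma+(1-\gamma)/k$. It also covers a cluster of binary sources with arbitrarily correlated, label-independent errors, if all are correct together with probability at least $(1+\gamma)/2$.

The search needs only the following *gap condition*, for known tests with values in $[0,1]$:
$$\mathbb E[t_{j,a}(\lambda_j)\mid Y_j=a]\ge \mathbb E[t_{j,a}(\lambda_j)\mid Y_j=a']+\gamma\qquad(a'\neq a).\tag{1}$$
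A margin implies (1). Symmetric sources satisfy it with $t_{j,a}=\mathbb 1\{\lambda_j=a\}$, because for $g\neq0$ and uniform $\chi$,
$$\nu(0)-\nu(g)=\mathbb E_\chi\big[\hat\nu(\chi)(1-\operatorname{Re}\chi(g))\big]\ge\gamma.\tag{2}$$

**Our Approach.** For each cluster $l$ in turn, we choose a value $a_l$, an estimate $\theta_l$ of the column $A_l(\cdot\mid a_l)$, and a radius $\rho_l$. The choice is *valid* if $\|\theta_l-A_l(\cdot\mid a_l)\|_1\le\rho_l$. Define an observable variable and its conditional mean by
$$X_l=\min\{1,\langle\theta_l,t_{l,a_l}\rangle+\rho_l\}-t_{l,a_l}(\lambda_l),\qquad d_l(y)=\mathbb E[X_l\mid Y=y].$$
For a valid choice, (1) gives
$$d_l(y)\in[0,2\rho_l]\ \text{ if }y_l=a_l,\qquad d_l(y)\in[\gamma,1]\ \text{ if }y_l\ne a_l.\tag{3}$$
Each step is either *free* or *paid*. A free step reweights the labels toward $y_l=a_l$, and a paid step reweights them away from it:
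$$L_j(y)=\prod_{\text{free }l\le j}(1-d_l(y))\prod_{\text{paid }l\le j}d_l(y),\qquad M_j=\sum_y\pi(y)L_j(y).$$
If the reweighted labels almost all have $y_j=a_j$, the reweighted votes reveal the next column, and the step is free. Otherwise we pay by guessing that column. The algorithm cannot tell which case holds, so it explores both.

Fix an integer $D\ge16$ with $(1-1/q)^{D/4-4}\le\gamma^2/36$, and put $R=2(D\ln r+1)/\gamma$.

> **Algorithm 1: Structure-Guided Search**
>
> Start from a root with weights $w(y)=1$ for $y\in\mathcal Y$ and cost $0$. For $j=1,\dots,m$, expand each node of depth $j-1$ as follows.
>
> 1. Let $a_j$ be a value of $y_j$ with the largest total weight. Let $f_j$ be the fraction of weight on other values, and put $b_j=\max\{f_j,1/m\}$.
> 2. **Free child.** Put $\rho_j=\gamma b_j^4/9$. Let $\theta_j$ be the estimate of $M_{j-1}^{-1}\sum_y\pi(y)L_{j-1}(y)A_j(\cdot\mid y_j)$ described in Appendix B.1. Multiply $w(y)$ by $1-\gamma/D$ whenever $y_j\ne a_j$. Add $b_j$ to the cost.
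> 3. **Paid children.** Put $\rho_j=\frac12(b_j/2q)^D$. Create one child for each $\theta_j$ in a grid that forms an $\ell_1$ $\rho_j$-net of the probability simplex. Multiply $w(y)$ by $b_j/2q$ whenever $y_j=a_j$. Add $\ln(1/b_j)$ to the cost.
> 4. Discard children of cost greater than $R$.
>
> Return the records $(a,\theta,\rho)$ at depth $m$.

### 4.2 Theoretical Analysis: Scaling with the Task Structure

The search produces a short list containing a record whose errors are concentrated on few clusters.

**Theorem 1.** *Under (1), Algorithm 1 runs in time $\mathrm{poly}(m,r)$ and returns $r^{O(1)}$ records, each with $\sum_j\rho_j^{1/4}\le R$. With high probability, some record is valid at every cluster, and its string $a$ is within distance $O(\log r)$ of a vector $y$ with $\pi(y)\ge r^{-O(1)}$.*

Running the search near each feasible vector gives our result for general confusion matrices.

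**Theorem 2.** *For every $\mathcal Y$, every class balance, and all sources with margin $\gamma$, there is an algorithm with the following guarantee. Given $\mathcal Y$ and the tests, it uses $\mathrm{poly}(m,r,1/\varepsilon)$ time and unlabeled samples. With probability at least $9/10$, it outputs an explicit mixture $\tilde P$ of polynomially many product distributions with $\|\tilde P-P\|_1\le\varepsilon$.*

For symmetric sources, one column determines the whole confusion matrix. A convex program then removes the remaining error.

**Theorem 3.** *Suppose the sources are $\gamma$-symmetric and distinct vectors of $\mathcal Y$ have distance at least three. Given $\mathcal Y$, an algorithm using $\mathrm{poly}(m,r,1/\varepsilon)$ time and unlabeled samples outputs, with probability at least $9/10$, a model satisfying*
$$\|\tilde\pi-\pi\|_1+\sum_{j=1}^m\|\tilde\nu_j-\nu_j\|_1\le\varepsilon.$$

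**Interpreting the Bounds.** Theorem 3 has no genericity assumption and no dependence on the smallest class probability or covariance entry. A typical vote vector may contain $\Omega(m)$ errors, although the task structure is only required to correct one.

For individual binary sources, distance three is necessary for a guarantee over all class balances. If $y$ and $y'$ differ in exactly two places and $\pi$ is uniform on them, only the product of the two biases there is determined. If they differ in one place, the bias there is not determined at all.

Theorem 3 also controls the training labels. The estimated joint law of $(Y,\lambda)$ is within $\varepsilon$ of the truth in $\ell_1$, so the estimated posterior has expected total variation error at most $\varepsilon$. Suppose, as in [1], that $Y$ is independent of the end model's features given $\lambda$. Then for a loss in $[0,1]$, a minimizer of the population noise-aware loss has excess risk at most $2\varepsilon$.

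### 4.3 Limits: Unipolar Sources & Unknown Structure

The output of Theorem 2 cannot in general be replaced by a label model on $\mathcal Y$.

**Theorem 4.** *Consider binary tasks with one source each, sensitivities and specificities at least $2/3$, and unknown class balance. Unless NP = RP, no randomized polynomial-time algorithm does either of the following for every $\mathcal Y$:*

1. *From samples, output a model of this form on $\mathcal Y$ whose vote distribution is within $\varepsilon$ of $P$, in time polynomial also in $1/\varepsilon$.*
2. *From an exact list of the nonzero values of $P$, estimate all sensitivities within $1/10$. This holds even if the model is promised to be unique and to have no false positives.*

Nor can a larger constant distance replace symmetry in Theorem 3.

**Proposition 5.** *For infinitely many $r$ there is a binary task structure of distance $\Omega(\log r)$ carrying two models with the same vote distribution. In one, every source has sensitivity $1$ and specificity $2-\sqrt2>1/2$. In the other, these two numbers are exchanged.*

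Knowing $\mathcal Y$ also matters. Let $f$ be a Boolean function of $k$ unknown variables among many uniform bits. Replace each bit by a pair of independent Bernoulli$(1/\sqrt2)$ bits, conditioned to have that bit as their AND, and append the value of $f$. This is a vote distribution with $r\le4^k$. The relevant pairs and the last bit are exact votes, and all other bits are noisy votes on constant tasks. Thus Theorem 2 without the list $\mathcal Y$ would learn $O(\log m)$-juntas in polynomial time, which statistical query algorithms cannot do [17].

## 5 Conclusion

A listed task structure makes cross-task agreement usable in polynomial time for bounded, conditionally independent clusters. With a constant margin, it yields the vote distribution. With $\gamma$-symmetric errors and distance three, it yields the label model itself. Our polynomial degrees are large, and we do not claim that the algorithms are practical. We leave open the complexity of recovering class-conditional accuracies when the class balance is also supplied.

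## Appendix A: Notation & Estimation Tools

### A.1 Glossary of Symbols

| Symbol | Meaning |
|---|---|
| $v^S$ | $\prod_{l\in S}v_l$ |
| $\mathcal T_\tau$ | The family $\{S:v^S\ge\tau\}$, for $0<\tau\le1$ |
| $\delta_a$, $*$ | Point mass and convolution |
| $\hat f$, $f^{-1}$ | Fourier transform and convolution inverse |
| $\mathbb E_\chi$ | Average over all characters |

### A.2 Estimating Long Products

**Lemma 1.** *Let $v\in[0,1]^m$ satisfy $\sum_l v_l^{1/4}\le V$, and let $k\ge1$. Then*
$$\sum_{S\in\mathcal T_\tau}k^{|S|}\le\tau^{-1/4}e^{kV},\qquad \sum_{S\notin\mathcal T_\tau}k^{|S|}v^S\le\tau^{3/4}e^{kV}.$$

*Proof.* Both follow from $\sum_Sk^{|S|}(v^S)^{1/4}=\prod_l(1+kv_l^{1/4})\le e^{kV}$. ∎

The family $\mathcal T_\tau$ is closed under subsets, so it can be listed in time polynomial in $m$ and its size.

We use the following result of Moitra and Saks [12]; see also [9, Theorem 1.2]. For fixed $\mu\in(0,1)$, one can compute in polynomial time numbers $u_0,\dots,u_m$, bounded in absolute value by $K=\mathrm{poly}(m,1/\eta)\ge1$, such that
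$$\big|\mathbb E\,u_{\mathrm{Bin}(h,\mu)}-\mathbb 1\{h=0\}\big|\le\eta/2\qquad(0\le h\le m).$$
With $\nabla$ denoting forward differences, this expectation equals $((I+\mu\nabla)^hu)_0$. Hence the numbers $c_i=\mu^i(\nabla^iu)_0$ satisfy, with $\zeta=2\mu$,
$$|c_i|\le K\zeta^i,\qquad \Big|\sum_ic_i\binom hi-\mathbb 1\{h=0\}\Big|\le\eta/2.\tag{4}$$

The naive estimator $\prod_l(1-X_l)$ of $\prod_l(1-d_l)$ can have exponential variance. The next lemma replaces it.

**Lemma 2.** *Fix constants $B\ge1$ and $\gamma\in(0,1]$. Suppose we are given $J\subseteq[m]$, sets $D_y\subseteq J$ for $y\in\mathcal Y$, and $v\in[0,1]^J$ with $\sum v_l^{1/4}\le V$. There is a randomized function $g$ on $[-B,B]^J$, with absolute value and running time at most $\mathrm{poly}(m,r,e^V,1/\eta)$, with the following property.*

*Let $X_l\in[-B,B]$ be independent, with means $d_l\in[0,1]$. If for some $y$ we have $d_l\ge\gamma$ on $D_y$ and $d_l\le v_l$ off $D_y$, then*
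$$\Big|\mathbb E g(X)-\prod_{l\in J}(1-d_l)\Big|\le\eta.$$

*Proof.* Take (4) with $\zeta=\gamma^2/(24B^2)$, and set
$$s=\zeta^{-1}\big(2V+\ln(6Kr/\eta)\big),\qquad \tau=e^{-4\zeta s}.$$
Call $y$ *near* if $|D_y|\le s$, and *far* otherwise. Let $\mathcal D$ consist of all sets $S_1\cup S_2$ with $S_1\subseteq D_y$ for a near $y$ and $S_2\in\mathcal T_\tau$. This family is closed under subsets and has size at most $r2^s|\mathcal T_\tau|$. By Lemma 1,
$$\sum_{S\in\mathcal D}|c_{|S|}|\le Kr(1+\zeta)^s|\mathcal T_\tau|\le Kr\,e^{V+2\zeta s}=:H.$$

For $x\in\{\pm B\}^J$, let $G(x)=1$ if the average of $x$ on $D_y$ is at most $\gamma/2$ for every far $y$, and let $G(x)=0$ otherwise. Given $X$, draw $U^{(S)}\in\{\pm B\}^J$ with independent coordinates, of mean $1$ on $S$ and mean $X_l$ off $S$. Define
$$g(X)=\sum_{S\in\mathcal D}c_{|S|}\,X^S\,G(U^{(S)}).$$
Since $\zeta B\le1$, we have $|g|\le K|\mathcal D|$. This gives the bounds on size and time.

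Let $Z$ have independent Bernoulli$(d_l)$ coordinates, and identify $Z$ with its support. Let $\varphi(z)$ be the mean of $G$ under the product law on $\{\pm B\}^J$ with mean vector $z$. The law of a two-valued variable is affine in its mean, so independence gives
$$\mathbb E[X^SG(U^{(S)})]=\mathbb E[Z^S\varphi(Z)].$$
Therefore $\mathbb Eg(X)=\mathbb E[\ell(Z)\varphi(Z)]$, where $\ell(z)=\sum_{S\in\mathcal D}c_{|S|}z^S$ and $|\ell|\le H$. The quantity to be estimated is $\Pr(Z=0)$.

Suppose the vector $y$ in the hypothesis is far. Hoeffding's inequality gives $\mathbb E\varphi(Z)\le e^{-\gamma^2s/(8B^2)}=e^{-3\zeta s}$. Also $\Pr(Z=0)\le e^{-\gamma s}$. The error is at most $(H+1)e^{-3\zeta s}$.

Suppose $y$ is near. Lemma 1 gives $\Pr(Z\notin\mathcal D)\le e^{V-3\zeta s}$. When $Z\in\mathcal D$, (4) gives $|\ell(Z)-\mathbb 1\{Z=0\}|\le\eta/2$. Hoeffding's inequality gives $\varphi(0)\ge1-re^{-3\zeta s}$. The error is at most
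$$\eta/2+re^{-3\zeta s}+(H+1)e^{V-3\zeta s}.$$

In both cases the error is at most $\eta/2+3Kr\,e^{2V-\zeta s}=\eta$. ∎

## Appendix B: Theoretical Results

### B.1 Proof of Theorem 1

Throughout, $1/m\le b_j\le1-1/q$, and so $\ln(1/b_j)\ge1/q$.

**Size of the tree.** A node has at most $b_j^{-C}$ paid children, for a constant $C$. Descend the unpruned tree at random, taking the free child with probability $1-b_j$ and otherwise a uniform paid child. The free child has probability at least $e^{-qb_j}$, and each paid child has probability at least $b_j^{C+1}$. A node of cost at most $R$ is therefore reached with probability at least $e^{-(C+q+1)R}$. Thus each level retains $r^{O(1)}$ nodes.

A free step has $\rho_j^{1/4}\le b_j$. A paid step has $\rho_j^{1/4}\le1/q\le\ln(1/b_j)$. Hence $\sum\rho_j^{1/4}\le R$ at every retained node.

**Estimates at free steps.** Apply Lemma 2 to the free clusters $l<j$, with $B=1$, $v_l=2\rho_l$, and $D_y=\{\text{free }l<j:y_l\ne a_l\}$. For each possible vote $x$, average the statistic
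$$g(X)\cdot\prod_{\text{paid }l<j}X_l\cdot\mathbb 1\{\lambda_j=x\}$$
over fresh samples. Suppose all earlier choices are valid. By (3) and conditional independence, the mean of this statistic is within $\eta$ of $\sum_y\pi(y)L_{j-1}(y)A_j(x\mid y_j)$.

Take $\eta$ to be a small constant times $m^{-4}r^{-D}$. Clip negative averages and normalize to obtain $\theta_j$, choosing it arbitrarily if all averages vanish. If $M_{j-1}\ge r^{-D}/e$, then with high probability $\theta_j$ is within $\rho_j/2$ of its target in $\ell_1$. This takes polynomial time at every node, valid or not.

**A valid path.** We construct a path by induction, maintaining validity, cost at most $R$, and $M_j\ge r^{-D}/e$. Let $W_j$ be the total weight at depth $j$. By (3) and $(1-\gamma/D)^D\ge1-\gamma$, a valid path has $L_j(y)\le w(y)^D$ for all $y$. Consequently
$$M_j\le W_j^D.\tag{5}$$
At step $j$, put
$$p_j=M_{j-1}^{-1}\sum_{y:\,y_j\ne a_j}\pi(y)L_{j-1}(y).$$

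If $p_j\le\gamma b_j^4/36$, take the free child. Its target is within $2p_j\le\rho_j/2$ of $A_j(\cdot\mid a_j)$, so the child is valid. Moreover,
$$\frac{M_j}{M_{j-1}}\ge(1-p_j)(1-2\rho_j)\ge1-\frac{\gamma b_j^4}4\ge e^{-\gamma b_j/2},\qquad \Big(\frac{W_j}{W_{j-1}}\Big)^D\le e^{-\gamma f_j}\le e^{-\gamma b_j+1/m}.$$

Otherwise, take a valid paid child, which exists by the choice of net. By (3) and the definition of $D$,
$$\frac{M_j}{M_{j-1}}\ge\gamma p_j\ge b_j^{D/4},\qquad \frac{W_j}{W_{j-1}}\le b_j\Big(1+\frac1{2q}\Big)\le b_j^{1/2}.$$

Let $F=\sum_{\text{free}}b_l$ and $E=\sum_{\text{paid}}\ln(1/b_l)$, summed over $l\le j$. Multiplying these inequalities and using (5) gives
$$e^{-\gamma F/2-DE/4}\le M_j\le r^De^{1-\gamma F-DE/2}.$$
Thus $\gamma F/2+DE/4\le D\ln r+1$. It follows that the cost $F+E$ is at most $R$ and that $M_j\ge r^{-D}/e$. This closes the induction. Only the at most $m$ estimates along this path need to succeed.

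**A nearby label.** Some $y$ satisfies $\pi(y)L_m(y)\ge r^{-D-1}/e$, and both factors are at most one. Each free step with $y_l\ne a_l$ contributes at most $1-\gamma$ to $L_m(y)$, so there are $O(\log r)$ such steps. There are at most $qR$ paid steps. Hence $y$ is within distance $O(\log r)$ of $a$. ∎

### B.2 Proof of Theorem 2

Let $\eta$ be a small constant times $\varepsilon^2/m$. Call $y^*$ *heavy* if $\pi(y^*)\ge\eta/(2r)$. We build a polynomial-size dictionary of product distributions whose convex hull nearly contains $P$, and then fit the weights.

**Splitting the clusters.** Let $s=C\ln r$ for a large constant $C$. Choose a partition $[m]=J_1\cup J_2$ such that any two feasible vectors at distance $h\ge s$ differ in at least $h/3$ places in each part. A random partition fails for a given pair with probability at most $2e^{-h/18}$. The property is checkable, so we find such a partition with high probability.

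**Searching near one label.** Fix $y^*\in\mathcal Y$. Accept a sample if, for every $y$ at distance at least $s$ from $y^*$, the average of $t_{j,y_j^*}(\lambda_j)$ over $\{j\in J_2:y_j\ne y_j^*\}$ is at least $1/2$.

By the margin and Hoeffding's inequality, a sample with label $y^*$ is accepted with probability at least $1/2$. A sample whose label is at distance $h\ge s$ is accepted with probability at most $e^{-\gamma^2h/6}$.

Acceptance depends only on $J_2$. The accepted votes on $J_1$ therefore follow the same confusion matrices, with a new class balance $\pi'$. If $y^*$ is heavy, samples are accepted with probability at least $\eta/(4r)$, and
$$\pi'(y)\le(4r/\eta)\,e^{-\gamma^2h/6}\quad\text{for $y$ at distance $h\ge s$ from }y^*.\tag{6}$$

Draw a fixed polynomial number of samples, abandoning $y^*$ if too few are accepted. Run Algorithm 1 on the accepted votes on $J_1$. Its proof is unaffected by using a subset of the clusters or by repeated vectors in the list. By Theorem 1, some valid record has $a$ within distance $O(\log r)$, on $J_1$, of a vector $y$ with $\pi'(y)\ge r^{-O(1)}$. By (6), this $y$ is within distance $O(\log(r/\eta))$ of $y^*$.

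In every record, reset $\rho_j=2$ wherever $a_j\ne y_j^*$. Repeat with $J_1$ and $J_2$ exchanged, and join the two lists in all ways. Keep the pairs $(\theta,\rho)$ with $\sum\rho_j^{1/4}\le C'\log(r/\eta)$, for a large constant $C'$. With high probability, each heavy $y^*$ has a retained pair satisfying
$$\|\theta_j-A_j(\cdot\mid y_j^*)\|_1\le\rho_j\quad\text{for all }j.\tag{7}$$

**The dictionary.** For each retained pair, put $\theta_j^-=\max\{\theta_j-\rho_j,0\}$ entrywise and $v_j=\min\{1,2\rho_j\}$. For each $S\in\mathcal T_\tau$ and each vote pattern $x$ on $S$, include the normalization of
$$\delta_x\otimes\bigotimes_{j\notin S}\theta_j^-$$
if this measure is nonzero. Also include the uniform distribution $U$.

Under (7), the entries of $A_j(\cdot\mid y_j^*)-\theta_j^-$ lie in $[0,v_j]$. Expanding $\bigotimes_jA_j(\cdot\mid y^*_j)$ therefore gives nonnegative multiples of measures of the displayed form, each of mass at most $v^S$. By Lemma 1 with $k=q$, an inverse-polynomial $\tau$ makes the omitted mass at most $\eta/2$ and keeps the dictionary size $N$ polynomial. Labels that are not heavy have total mass at most $\eta/2$. Hence
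$$P=(1-\eta)P_1+\eta P_2,$$
where $P_1$ is in the convex hull of the dictionary and $P_2$ is a distribution.

**Fitting the weights.** Joint convexity of relative entropy gives
$$\mathrm{KL}\big(P\,\|\,(1-\eta)P_1+\eta U\big)\le\eta\,\mathrm{KL}(P_2\|U)\le\eta m\ln q.$$
Mixing in the dictionary average with weight $\eta$ adds at most $2\eta$ and makes every weight at least $\eta/N$.

On this restricted simplex, the log-likelihood of a sample is concave in the weights. It is bounded in absolute value by $m\ln q+\ln(N/\eta)$ and is $(N/\eta)$-Lipschitz in the sup norm. Hoeffding's inequality on a grid gives uniform convergence to accuracy $\eta$ from polynomially many samples. Maximizing the empirical log-likelihood to accuracy $\eta$ thus takes polynomial time and gives $\mathrm{KL}(P\|\tilde P)=O(m\eta)$. Pinsker's inequality completes the proof. ∎

### B.3 Proof of Theorem 3

We first remove most of the noise using a valid record, then remove the rest by convex optimization, and finally show how to recognize a correct answer. In this subsection, a *model* is a pair $(\pi,\nu)$ with $\pi$ supported in $\mathcal Y$ and each $\nu_j\in\mathcal N_j$. Distance between models is measured as in Theorem 3. We use the Parseval bound $\|f\|_1\le\sqrt q\,\|\hat f\|_\infty$ on $\Gamma_j$.

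**Removing most of the noise.** Let $\omega_j\in\mathcal N_j$ and $\rho_j\in[0,2]$, with $\sum\rho_j^{1/4}\le V$. Say that $(\omega,\rho)$ *covers* a model if $\|\omega_j-\nu_j\|_1\le\rho_j$ for all $j$. With $U_j$ uniform on $\Gamma_j$, define
$$\beta_j=q\rho_j/\gamma,\qquad \psi_j=\frac{\omega_j^{-1}+\beta_jU_j}{1+\beta_j},\qquad \kappa_j=\psi_j*\nu_j,\qquad Q=\pi*\bigotimes_j\kappa_j.$$
Since $\|\omega_j^{-1}\|_\infty\le1/\gamma$, covering implies $\|\omega_j^{-1}*\nu_j-\delta_0\|_\infty\le\beta_j/q$. So $\kappa_j$ is a probability distribution. For nontrivial $\chi$,
$$1\ge\hat\kappa_j(\chi)=\frac{\hat\nu_j(\chi)}{(1+\beta_j)\hat\omega_j(\chi)}\ge(1+\beta_j)^{-2}\ge e^{-2\beta_j}.\tag{8}$$
By Fourier inversion, $\kappa_j(0)\ge1-2\beta_j$ and $\kappa_j$ is largest at $0$. In particular, $\kappa_j(g)\le1/2$ for $g\ne0$. The Parseval bound applied to $\kappa_j^{-1}-\delta_0$ gives $\|\kappa_j^{-1}\|_1\le e^{O(\beta_j)}$. Put $T=2\sum\beta_j=O(V)$.

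**Lemma 3.** *For a covered model, $Q$ can be estimated to $\ell_1$ error $\eta$, with high probability, in time $\mathrm{poly}(m,r,e^V,1/\eta)$. If two models are covered by the same pair and $\|P-P'\|_1$ is at most a suitable inverse polynomial in these quantities, then $\|Q-Q'\|_1\le\eta$. No distance assumption is needed.*

*Proof.* Put $v_j=\min\{1,2\beta_j\}$. Let $\mathcal Z$ contain all vectors obtained by changing some $y\in\mathcal Y$ on a set in $\mathcal T_\tau$. By Lemma 1, we can choose $\tau$ so that $|\mathcal Z|$ is polynomial and $Q(\mathcal Z)\ge1-\eta/4$.

For $z\in\mathcal Z$, the bounded variables $X_j=1-\psi_j(z_j-\lambda_j)$ have conditional means $1-\kappa_j(z_j-y_j)$. These means are at most $v_j$ if $y_j=z_j$, and at least $1/2$ otherwise. Lemma 2 gives a polynomially bounded statistic whose mean is within $\eta/(8|\mathcal Z|)$ of $Q(z)$. This statistic does not depend on the covered model. Both claims follow. ∎

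**The convex step.**

**Lemma 4.** *Suppose $\mathcal Y$ has distance at least three, $(\omega,\rho)$ covers the model, and $\|\tilde Q-Q\|_1\le\eta\le1$. From $\tilde Q$ and $(\omega,\rho)$ one can compute a model at distance at most $\mathrm{poly}(m,r,e^V)\sqrt\eta$ from $(\pi,\nu)$. The time is polynomial in $m,r,e^V,1/\eta$ and the support size of $\tilde Q$.*

*Proof.* Let $\mathcal B$ consist of the functions $h(\chi)=\sum_jh_j(\chi_j)$ in which each $h_j$ is real, invariant under conjugation of $\chi_j$, of mean zero, and bounded by $2\beta_j$. Define
$$\Phi_Q(h)=\mathbb E_\chi\,|\hat Q(\chi)|^2e^{-2h(\chi)}=\sum_{z,z'}Q(z)Q(z')\prod_j\mathbb E_{\chi_j}\big[\chi_j(z_j-z_j')e^{-2h_j(\chi_j)}\big].$$
The first expression shows that $\Phi_{\tilde Q}$ is convex. The second evaluates it and its gradient in polynomial time. Let $\tilde h$ minimize it over $\mathcal B$ to within $\eta^2$.

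Put $h_j^*=\ln\hat\kappa_j-\mathbb E_{\chi_j}\ln\hat\kappa_j$. By (8), $h^*\in\mathcal B$, and $\hat Qe^{-h^*}$ equals $\hat\pi$ times a constant in $[e^{-T},1]$. Hence $e^{-2T}/r\le\Phi_Q(h^*)\le1$.

Let $\mathbb E^*$ denote expectation when $\chi$ has probability proportional to $|\hat\pi(\chi)|^2$. Then
$$\mathbb E^*\chi(z)=\|\pi\|_2^{-2}\sum_y\pi(y)\pi(y+z).$$
This vanishes for every nonzero $z$ supported on at most two clusters. Thus each pair $(\chi_i,\chi_j)$ is uniform. For $u=\tilde h-h^*$, we obtain $\mathbb E^*u=0$ and $\mathbb E^*u^2=\sum_j\mathbb E_{\chi_j}u_j^2$. Using $|u|\le2T$ and $e^x\ge1+x+\frac12x^2e^{-|x|}$,
$$\Phi_Q(\tilde h)=\Phi_Q(h^*)\,\mathbb E^*e^{-2u}\ge\Phi_Q(h^*)+\frac{2e^{-6T}}r\sum_j\mathbb E_{\chi_j}u_j^2.$$

On $\mathcal B$, the triangle inequality gives $|\Phi_{\tilde Q}^{1/2}-\Phi_Q^{1/2}|\le e^T\eta$. So $\Phi_Q(\tilde h)^{1/2}\le\Phi_Q(h^*)^{1/2}+3e^T\eta$, and therefore $\Phi_Q(\tilde h)\le\Phi_Q(h^*)+15e^{2T}\eta$. Combining the two bounds,
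$$\sum_j\mathbb E_{\chi_j}u_j^2\le8re^{8T}\eta.$$

Let $\tilde\kappa_j$ have Fourier transform $\exp(\tilde h_j-\tilde h_j(1))$, where $1$ is the trivial character. Solving (8) for $\hat\nu_j$ with this estimate gives $\nu_j$ to error $O(\|u_j\|_\infty)$. The Parseval bound also gives
$$\|\tilde\kappa_j^{-1}\|_1\le e^{O(\beta_j)},\qquad \|\tilde\kappa_j^{-1}-\kappa_j^{-1}\|_1=O(\|u_j\|_\infty).$$
Replacing one factor at a time shows that $\tilde Q*\bigotimes_j\tilde\kappa_j^{-1}$ is within $\mathrm{poly}(m,r,e^V)\sqrt\eta$ of $\pi$ in $\ell_1$. Evaluate it on $\mathcal Y$. Finally, project it onto the simplex, and project each noise estimate onto $\mathcal N_j$, in $\ell_1$. This at most doubles the errors. ∎

**Recognizing a correct answer.**

**Lemma 5.** *If $\mathcal Y$ has distance at least three, any two models with $\|P-P'\|_1\le(\varepsilon/mr)^C$ are within distance $\varepsilon$. Here $0<\varepsilon\le1$ and $C$ is a sufficiently large constant.*

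*Proof.* Let $\Delta_j=\|\nu_j-\nu_j'\|_1$ and $R_0=2\ln r+1$. We claim that
$$\sum_j\Delta_j^{1/4}\le2R_0.\tag{9}$$
Given (9), the pair $(\nu',\Delta)$ covers both models with $V=O(\log r)$. Lemma 3 makes $Q$ and $Q'$ close. Lemma 4, applied with $\tilde Q=Q$, then produces one model within $\varepsilon/2$ of both, as required.

Suppose (9) fails. Restrict both models to a prefix of the clusters on which the sum lies in $(2R_0,2R_0+2]$. Put $k_j=\nu_j*(\nu_j')^{-1}$. Both $k_j$ and $k_j^{-1}$ have $\ell_1$ norm at most $1+O(\Delta_j)$. Apply Lemma 3 to the prefix, and convolve with $\bigotimes(\kappa_j')^{-1}$. For large enough $C$, this makes $\|\pi*\bigotimes k_j-\pi'\|_1$ smaller than any prescribed inverse polynomial in $mr$.

For each cluster $l$ in the prefix, we will choose functions $\phi_l=k_l*\phi_l'$, one of which is the indicator of a point. Before step $j$, define
$$\sigma(x)=\sum_{y:\,y_j=x}\pi(y)\prod_{l<j}\phi_l(y_l),\qquad M=\sum_x\sigma(x).$$
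Define $\sigma'$ and $M'$ in the same way from $\pi'$ and the $\phi_l'$. These quantities may be negative. The $k_l$ are even and sum to one, and $\prod\|\phi_l'\|_\infty\le r^{O(1)}$. Testing the preceding approximation against the $\phi'_l$, and convolving with $\nu_j'$, therefore gives at every stage
$$\|\sigma*\nu_j-\sigma'*\nu_j'\|_1\le\eta,\qquad|M-M'|\le\eta,\tag{10}$$
where $\eta$ is as small an inverse polynomial as we wish.

Let $S\subseteq\mathcal Y$ contain the vectors satisfying every indicator chosen as a $\phi_l$, and define $S'$ likewise. Let $a,a'$ be the most frequent values of $y_j$ in $S,S'$, and let $f,f'$ be the fractions with other values. Set
$$b=\max\big\{1/m,\ \min\{1/2,\max(f,f')\}\big\},\qquad\tau=\gamma b^4/(5q).$$
Assume for now that $\eta\le\tau|M|/4$.

*Paid step.* Suppose $|\sigma(x)|>\tau|M|$ for some $x\ne a$, or $|\sigma'(x)|>\tau|M|$ for some $x\ne a'$. Choose the indicator of $x$ for the corresponding model. Then $|S||S'|$ is multiplied by at most $b$. By (10), $|M|$ is multiplied by at least $3\tau/4\ge b^{O(1)}$. Charge $\ln(1/b)$.

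*Free step.* Otherwise, $\sigma$ and $\sigma'$ are within $2q\tau|M|$ of $M\delta_a$ and $M'\delta_{a'}$, respectively. By (10),
$$\|\delta_a*\nu_j-\delta_{a'}*\nu_j'\|_1\le5q\tau=\gamma b^4.$$
If $a\ne a'$, evaluating at $a$ and $a'$ and using (2) bounds this norm below by $2\gamma$. Thus $a=a'$ and $\Delta_j\le b^4$. Choose the indicator of $a$ for the model with the larger of $f,f'$. Then $|S||S'|$ is multiplied by at most $e^{-b+1/m}$, and $|M|$ by at least $1-2q\tau\ge e^{-2b}$. Charge $b$.

After either step $|M|>\eta$, so $M$ and $M'$ are nonzero and $S,S'$ are nonempty. Since initially $|S||S'|=r^2$, the total charge is at most $R_0$. Consequently $|M|\ge e^{-O(R_0)}=r^{-O(1)}$. A sufficiently small inverse-polynomial $\eta$ thus maintains $\eta\le\tau|M|/4$ throughout, starting from $M=1$.

At a free step, $\Delta_j^{1/4}\le b$. At a paid step, $\Delta_j^{1/4}\le2^{1/4}\le2\ln(1/b)$. The sum over the prefix is therefore at most $2R_0$, a contradiction. ∎

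**Final steps.** Run Algorithm 1. For each record, let $\omega_j$ be an $\ell_1$ projection of $\theta_j(a_j+\cdot)$ onto $\mathcal N_j$, and double the radii. A valid record then covers the true model, with $V=O(\log r)$. Run the procedures of Lemmas 3 and 4 on every record. For any inverse-polynomial $\eta$, this produces in polynomial time a list of models, one of which is within $\eta$ of the truth. Its vote distribution is within $\eta$ of $P$.

Each candidate's vote distribution can be sampled and evaluated in polynomial time. For such a list, the Scheffé tournament [18, Chapter 6], with set probabilities estimated by sampling, selects in polynomial time a candidate within $O(\eta)$ of $P$, with high probability. Take $\eta$ to be a small constant times $(\varepsilon/mr)^C$ and apply Lemma 5. ∎

### B.4 Proof of Theorem 4

**Constraints.** Start from a 3-CNF formula with at least two variables. For each clause, add one variable per satisfying assignment of that clause, and require exactly one of these to be true. For each variable $x$ of the clause, also require exactly one true member among $\bar x$ and the new variables whose assignments set $x$ to true. Finally, require exactly one of $x,\bar x$ for every variable. Solutions of these constraints correspond bijectively to satisfying assignments. Each constraint has at most seven literals.

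**Task structure.** Create one *context* for each constraint and one further context for each variable, for a total of $N$. There is a binary task for each context and for each literal. A feasible vector turns on exactly one context task.

- In a constraint context, exactly one literal of that constraint is on.
- In the further context for $x$, at least one of $x,\bar x$ is on.

All other literal tasks are off. Thus $|\mathcal Y|=O(N)$.

**Votes.** To define $P$, choose a uniform context and fire its source.

- In a constraint context with $k$ literals, each literal's source fires alone with probability $1/(k+\frac12)$. Otherwise none fires.
- In the further context for $x$, the patterns $00,10,01,11$ on $(x,\bar x)$ have probabilities $\frac16,\frac13,\frac13,\frac16$.

No other source fires. The support of $P$ has size $O(N)$.

**A solution gives a model.** Put $z_u=3/2$ for true literals $u$ and $z_u=1$ for false ones. Give source $u$ sensitivity $1/z_u$ and no false positives. Make the context sources exact and the contexts equally likely. In a constraint context, turn on $u$ with probability $z_u/(k+\frac12)$. In the further context for $x$, turn on the true literal alone, the false literal alone, or both, with probabilities $\frac12,\frac14,\frac14$. This model produces $P$.

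**A model gives a solution.** Take any model of the stated form whose votes are within $\eta$ of $P$. The source of the true context fires with probability at least $2/3$, independently of the others. So the probability that some context vote is wrong is at most $3/2$ times the probability that the number of firing context sources differs from one. The latter is $O(\eta)$.

Hence, conditional on each true context, the votes are within $O(N\eta)$ of the specified law. Every literal is off throughout some context, so all literal sources have false positive rates $O(N\eta)$. Let $z_u\in[1,3/2]$ be the inverse sensitivity of source $u$. Conditional class probabilities sum to one, which gives
$$\sum_{u\in\text{constraint}}z_u=k+\tfrac12+O(N\eta),\qquad \frac{z_x+z_{\bar x}}2-\frac{z_xz_{\bar x}}6=1+O(N\eta).$$
In particular, $z_x+z_{\bar x}=5/2$ and $z_xz_{\bar x}=3/2$, up to $O(N\eta)$. So $\{z_x,z_{\bar x}\}$ is within $O(N\eta)$ of $\{1,3/2\}$. If $\eta$ is a small constant times $1/N$, rounding gives a solution.

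An algorithm for (1), run on samples from $P$ with a time limit and followed by rounding and checking, would therefore put SAT in RP.

For (2), take $\eta=0$. Then the solution determines all confusion matrices, and their invertibility determines $\pi$. A uniquely satisfiable formula thus has a unique model, whose sensitivities reveal the assignment. By Valiant and Vazirani [19], solving uniquely satisfiable 3-CNF formulas in randomized polynomial time implies NP = RP. ∎

### B.5 Proof of Proposition 5

The construction is a version for codes of the coupling between even subgraphs and random clusters [21]. For infinitely many $m$ there is a binary self-dual code $\mathcal Y$ of length $m$ and distance $\Omega(m)$ [20]. It has $r=2^{m/2}$ words and contains the all-ones word.

Let $x=\sqrt2-1$ and $\pi(y)\propto x^{|y|}$. Each source votes $1$ when its label is $1$, and votes $1$ with probability $x$ otherwise. Let $\mathcal Y_\lambda$ be the subcode supported inside $\lambda$. Then
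$$P(\lambda)\propto x^{|\lambda|}(1-x)^{m-|\lambda|}\,|\mathcal Y_\lambda|.$$
Let $\bar\lambda$ be the complement of $\lambda$. The projection of $\mathcal Y$ onto $\bar\lambda$ has dimension $m/2-\dim\mathcal Y_\lambda$, and its dual is $\mathcal Y_{\bar\lambda}$. Hence $|\mathcal Y_\lambda|/|\mathcal Y_{\bar\lambda}|=2^{|\lambda|-m/2}$. Since $x/(1-x)=2^{-1/2}$, we obtain $P(\lambda)=P(\bar\lambda)$.

Complementing all labels and votes preserves both $\mathcal Y$ and $P$, and it exchanges sensitivity with specificity. ∎
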